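# A Short Proof of Linear Convergence for k-Support-Norm Regularized Minimization via Fully Corrective Frank-Wolfe Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yuan, Zhang, Liu and Metaxas introduced k-FCFW, a fully corrective Frank-Wolfe algorithm for k-support-norm regularized minimization, and gave it an explicit linear rate. In this paper we derive that rate from two inequalities. Strong convexity bounds the optimality gap by a sum of parabolas, one for each optimal atom not yet selected. Smoothness bounds each parabola by a fixed multiple of the progress of one iteration. The published rate contains a singular value that should be squared. We prove the theorem with this correction and show by example that a correction is necessary. A separate short argument gives linear convergence, at a different rate, without strong convexity or any singular value condition.

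## 1 Introduction

The k-support-norm [Argyriou *et al.*, 2012] is a convex surrogate for sparsity that is suited to correlated features. Write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^p$, fix $1\le k\le p$, and call a vector an *atom* if it has at most $k$ nonzero entries. Then

$$\|w\|_k^{sp}=\min\Big\{\sum_i\|a_i\| : w=\sum_i a_i \text{ is a finite sum of atoms}\Big\}.$$

For a convex differentiable loss $f$ and $\lambda>0$, we consider the problem

$$\min_w\; F(w):=f(w)+\lambda(\|w\|_k^{sp})^2. \tag{1}$$

**Motivation** The k-FCFW algorithm of [Liu *et al.*, 2016] solves (1) without a proximity operator. Its linear convergence is the main theorem of that paper, and the proof given there is the only one we know. That proof treats the optimal atoms still missing from the algorithm's collection as one block. Most of its length goes into carrying the total weight of this block through a series of averaged and renormalized inequalities.

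**Challenge and Contribution** A linear rate requires comparing the gap, which depends on all missing atoms, with the progress made by adding one atom. We observe that the singular value condition already separates the gap into one term per missing atom, and that each term is a rescaled line search bound. The block is therefore unnecessary. The proof reduces to inequalities (7) and (8) below, uses no outside convergence result, and loses nothing in the constant.

## 2 Related Work

### 2.1 k-Support-Norm Regularized Learning

Model (1) is due to [Argyriou *et al.*, 2012], who solved it by a proximal gradient method. Faster proximity operators appear in [Lai *et al.*, 2014; Eriksson *et al.*, 2015]. The algorithm, assumptions and main rate studied here come from [Liu *et al.*, 2016].

### 2.2 Frank-Wolfe Method

The method of [Frank and Wolfe, 1956] was made fully corrective in [Holloway, 1974]. The analysis of [Liu *et al.*, 2016] is in the line of work on forward greedy selection [Shalev-Shwartz *et al.*, 2010; Yuan and Yan, 2013]. We keep its basic ingredients, including the distinction between selected and missing atoms.

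On a fixed polytope, linear rates follow from the pyramidal width or facial distance [Lacoste-Julien and Jaggi, 2015; Peña and Rodríguez, 2019]. The concise template of [Wirth *et al.*, 2024] combines a scaling lemma, a geometric error bound and a case distinction on the step size. Our proof needs none of these. For one-homogeneous regularizers, an asymptotic linear rate under nondegeneracy conditions is proved in [Bredies *et al.*, 2024].

The ideas closest to ours come from neighboring methods. Bounding a joint gain by a sum of individual gains is the principle behind the weak submodularity analysis of greedy selection [Das and Kempe, 2011; Elenberg *et al.*, 2018]. Evaluating a separable model a fixed fraction of the way to the optimum is familiar from coordinate descent [Richtárik and Takáč, 2014]. We apply both ideas to the simplex weights of k-FCFW. Our supplementary Theorem 2 adapts the matching pair argument of [Zhang and Sra, 2025] for bundle methods, guided by the duality between fully corrective and cutting plane methods [Zhou *et al.*, 2018].

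## 3 The k-FCFW Method and Its Rate

We recall the algorithm in §3.1 and state the results in §3.2.

### 3.1 Algorithm Description

Problem (1) amounts to minimizing $G(w,\theta):=f(w)+\lambda\theta$ over the convex set

$$\mathcal K:=\{(w,\theta):(\|w\|_k^{sp})^2\le\theta\}.$$

This set contains $(u,\|u\|^2)$ for every atom $u$. Let $\nabla_k f$ be the gradient with all but $k$ entries of largest magnitude set to zero, ties being broken arbitrarily. We state k-FCFW with its linear subproblem in the closed form used by [Liu *et al.*, 2016].

> **Algorithm 1: k-FCFW.** Start from $w^{(0)}=0$, $\theta^{(0)}=0$, $\mathcal U^{(0)}=\{0\}$. For $t=1,2,\dots$:
>
> (S1) Set $u^{(t)}=-\nabla_k f(w^{(t-1)})/(2\lambda)$ and $\mathcal U^{(t)}=\mathcal U^{(t-1)}\cup\{u^{(t)}\}$.
>
> (S2) Let $(w^{(t)},\theta^{(t)})$ minimize $G$ over $\mathrm{conv}\{(u,\|u\|^2):u\in\mathcal U^{(t)}\}$.

If $\nabla f(0)=0$, then $0$ is optimal and the algorithm stays there. We therefore assume $\nabla f(0)\ne0$. Then $u^{(1)}\neq 0$, and $0$ is not optimal.

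### 3.2 Convergence Analysis

**Definition 1.** *Let $D_f(w',w):=f(w')-f(w)-\langle\nabla f(w),w'-w\rangle$. The function $f$ is $L$-smooth if*

$$D_f(w',w)\le\tfrac L2\|w'-w\|^2\quad\text{for all }w,w'. \tag{2}$$

*It is $\rho(m)$-strongly convex, where $\rho(m)>0$, if*

$$D_f(w',w)\ge\tfrac{\rho(m)}2\|w'-w\|^2\quad\text{whenever }\|w'-w\|_0\le m. \tag{3}$$

Let $\bar w$ minimize $F$, and put $\bar s=\|\bar w\|_0$, $\bar\theta=(\|\bar w\|_k^{sp})^2$ and

$$r=\max\big\{\|\nabla_k f(w)\|/(2\lambda):F(w)\le F(0)\big\}.$$

Fix any representation of $\bar w$ by a set $\bar{\mathcal U}$ of $\bar l$ atoms such that

$$\bar w=\sum_{u\in\bar{\mathcal U}}\bar\alpha_u u,\qquad \bar\alpha_u\ge0,\qquad\sum_{u\in\bar{\mathcal U}}\bar\alpha_u=1,\qquad\|u\|^2=\bar\theta\ \text{ for }u\in\bar{\mathcal U}. \tag{4}$$

One exists: take nonzero $a_i$ attaining the minimum that defines $\|\bar w\|_k^{sp}$, give the atom $\sqrt{\bar\theta}\,a_i/\|a_i\|$ the weight $\|a_i\|/\sqrt{\bar\theta}$, and merge equal atoms.

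Let $M^{(t)}$ be the matrix whose columns are the nonzero elements of the set $\bar{\mathcal U}\cup\mathcal U^{(t)}$, and let $\sigma_{\min}(M):=\min_{\|z\|=1}\|Mz\|$. Define the *gap* at time $t$ and the *gain* of an atom $u$ by

$$\epsilon_t:=G(w^{(t)},\theta^{(t)})-F(\bar w),\qquad q_t(u):=\langle\nabla f(w^{(t)}),w^{(t)}-u\rangle+\lambda(\theta^{(t)}-\|u\|^2).$$

Thus $-q_t(u)$ is the derivative of $G$ at $(w^{(t)},\theta^{(t)})$ along the segment to $(u,\|u\|^2)$. The following lemma records what the two steps of the algorithm give directly.

**Lemma 1.** *For every $t\ge0$:*

*(a) $0\le F(w^{(t)})-F(\bar w)\le\epsilon_t$, $\ \epsilon_{t+1}\le\epsilon_t$, and $\|u^{(t+1)}-w^{(t)}\|\le2r$.*

*(b) $q_t(u)\le q_t(u^{(t+1)})$ for every atom $u$, and $q_t(u)\le0$ for every $u\in\mathcal U^{(t)}$.*

Lemma 1 is checked in Appendix A.1. The main result, proved in Appendix A.2, is Theorem 1 of [Liu *et al.*, 2016], corrected as explained in Remark 1.

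**Theorem 1.** *Let $s=\max_t\|w^{(t)}\|_0$ and $T\ge1$. Suppose that $f$ is $L$-smooth and $\rho(s+\bar s)$-strongly convex, and that $\sigma_{\min}(M^{(T)})\ge\bar\beta>0$. Then*

$$F(w^{(T)})-F(\bar w)\le(1-\zeta)^T\big(F(w^{(0)})-F(\bar w)\big),\qquad\zeta:=\frac{\rho(s+\bar s)\,\bar\beta^2}{4\bar lLr^2}\le\frac14. \tag{5}$$

*In particular, for $\epsilon>0$ we have $F(w^{(T)})\le F(\bar w)+\epsilon$ whenever $T\ge\frac1\zeta\ln\frac{F(w^{(0)})-F(\bar w)}{\epsilon}$.*

**Remark 1** (The published statement). The rate in [Liu *et al.*, 2016] is

$$\min\Big\{\frac{\rho(s+\bar s)\,\bar\beta}{4\bar lLr^2},\ \frac12\Big\}. \tag{6}$$

Its proof uses the bound $\|Mz\|^2\ge\bar\beta\|z\|^2$. This step requires $\sigma_{\min}$ to be understood as above, so that the columns are independent, and even then the hypothesis supplies $\bar\beta^2$ in place of $\bar\beta$. Section 4 shows that (6) is false as printed. Theorem 1 implies (6) whenever $\bar\beta\ge1$. It gives exactly (6) if $\bar\beta$ denotes a lower bound on the eigenvalues of $M^\top M$, which is how the original proof uses it.

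The remaining differences do not weaken the statement. We omit the zero column $w^{(0)}$, which would force $\sigma_{\min}=0$. We assume the singular value bound only at time $T$. We also find that the cap $\frac12$ is never active in the corrected rate.

**Remark 2** (Comparison of the proofs). The original proof introduces the total weight $\xi$ of the missing atoms. It averages the descent inequality over them (its Eq. (11)), tests optimality at an auxiliary point renormalized by $1/(1-\xi)$ (its Eq. (12)), and regroups the sums to recover $\bar w$. It then applies Cauchy-Schwarz to produce $\xi^2$ (its Eq. (13)), chooses a step proportional to $\xi$, and divides by $\xi$. The values $\xi=0$ and $\xi=1$ need separate treatment. None of these steps occurs in Appendix A.2.

**Remark 3** (The singular value condition). Imposed for all $t$, the condition is restrictive. It allows at most $p$ distinct nonzero atoms, so $u^{(t+1)}\in\mathcal U^{(t)}$ for some $t\le p$. By Lemma 1(b) and inequality (9) below, $w^{(t)}$ is then exactly optimal. The next result also covers runs that never terminate. It is proved in Appendix A.3 and is not needed for Theorem 1.

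**Theorem 2.** *Suppose only that $f$ is convex and $L$-smooth. Let $S_t$ be the set of $k$ indices retained in $\nabla_k f(w^{(t)})$, and let $N\le\binom pk$ be the number of distinct sets among $S_0,\dots,S_T$. Then*

$$F(w^{(T)})-F(\bar w)\le(1+2\lambda/L)^{-\lfloor T/N\rfloor}\big(F(w^{(0)})-F(\bar w)\big).$$

Since $N$ can be very large, this bound does not replace (5).

## 4 An Example

We show that the rate (6) can fail. Take $p=2$, $k=1$ and $\lambda=6$, so that the regularizer is $6\|w\|_1^2$. For $\tau>0$ let

$$f(w)=24w_1^2+6w_1w_2+\tfrac12w_2^2-\tau(16w_1+13w_2).$$

The Hessian is positive definite and independent of $\tau$. We take its extreme eigenvalues as $\rho$ and $L$. For $\tau=1$ the run is as follows.

1. We have $\nabla f(0)=(-16,-13)$, so $u^{(1)}=(\frac43,0)$. Placing weight $\eta$ on this atom gives $G=\frac{128}3\eta^2-\frac{32}3\eta$. Hence $\eta=\frac18$ and $w^{(1)}=(\frac16,0)$.
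2. We have $\nabla f(w^{(1)})=(-8,-12)$, so $u^{(2)}=(0,1)$. The vector $-\nabla f(u^{(2)})=(10,12)$ lies in $[-12,12]\times\{12\}$, the subdifferential of the regularizer at $u^{(2)}$. Hence $\bar w=(0,1)$, and $w^{(t)}=u^{(t)}=\bar w$ for all $t\ge2$.

Since $F(w^{(0)})=0$, $F(w^{(1)})=-\frac{11}6$ and $F(\bar w)=-\frac{13}2$,

$$\frac{F(w^{(1)})-F(\bar w)}{F(w^{(0)})-F(\bar w)}=\frac{28}{39}>e^{-1/2}.$$

For general $\tau$, all iterates, all selected atoms and $r$ are multiplied by $\tau$, and all objective values by $\tau^2$. The ratio above is therefore unchanged. With $\bar{\mathcal U}=\{\bar w\}$, the matrix $M^{(t)}$ has singular values $\tau$ and $\frac43\tau$ for every $t\ge1$, so $\bar\beta=\tau$ is admissible throughout the run.

Now $\bar\beta/r^2$ is proportional to $1/\tau$, so (6) equals $\frac12$ for small $\tau$. With $\epsilon=e^{-1/2}\epsilon_0$, the printed theorem would bound the ratio by $e^{-1/2}$, a contradiction. The rate (5) does not depend on $\tau$.

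## 5 Conclusion

The linear rate of k-FCFW follows by comparing the strong convexity bound with the smoothness bound one missing atom at a time. This recovers the theorem of [Liu *et al.*, 2016] with the correct power of the singular value. Linear convergence itself holds for every smooth convex loss, although our general bound depends on the number of supports visited.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* (a) The hulls in (S2) lie in $\mathcal K$ and grow with $t$. Hence $\epsilon_{t+1}\le\epsilon_t$ and

$$F(\bar w)\le F(w^{(t)})\le G(w^{(t)},\theta^{(t)})\le F(0).$$

By (S1) and the definition of $r$, every selected atom has norm at most $r$. So does their convex combination $w^{(t)}$.

(b) Let $g=\nabla f(w^{(t)})$. Among vectors supported in an index set $S$, the quantity $\langle g,u\rangle+\lambda\|u\|^2$ has minimum $-\|g_S\|^2/(4\lambda)$, attained at $-g_S/(2\lambda)$. So $u^{(t+1)}$ maximizes $q_t$ over all atoms. For $u\in\mathcal U^{(t)}$, the number $-q_t(u)$ is the derivative of $G$ in a feasible direction at the minimizer in (S2), so it is nonnegative. □

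### A.2 Proof of Theorem 1

*Proof.* Write $\rho=\rho(s+\bar s)$ and $\gamma=\rho\bar\beta^2/(4Lr^2)=\bar l\zeta$. Comparing (2) and (3) at the pair $(\bar w,0)$ gives $\rho\le L$. Since $u^{(1)}$ is a column of $M^{(T)}$, we have $\bar\beta\le\|u^{(1)}\|\le r$. Thus $\zeta\le\gamma\le\frac14$.

Fix $t<T$ and $\eta\in[0,1]$. At iteration $t+1$, step (S2) may move a fraction $\eta$ of the way from $(w^{(t)},\theta^{(t)})$ to $(u^{(t+1)},\|u^{(t+1)}\|^2)$. By (2) and Lemma 1(a), this move lowers $G$ by at least $\eta q_t(u^{(t+1)})-2Lr^2\eta^2$. As $u^{(t+1)}$ has the largest gain,

$$\eta\,q_t(u)-2Lr^2\eta^2\le\epsilon_t-\epsilon_{t+1}\qquad\text{for every atom }u\text{ and every }\eta\in[0,1]. \tag{7}$$

On the other hand,

$$\epsilon_t\le\sum_{u\in\bar{\mathcal U}}\bar\alpha_uq_t(u)-\frac\rho2\|\bar w-w^{(t)}\|^2\le\sum_{u\in\bar{\mathcal U}\setminus\mathcal U^{(t)}}\Big(\bar\alpha_uq_t(u)-\frac{\rho\bar\beta^2}2\bar\alpha_u^2\Big). \tag{8}$$

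The first inequality is (3) at the pair $(\bar w,w^{(t)})$, rewritten using (4). For the second, $q_t\le0$ on $\mathcal U^{(t)}$, and $\bar w-w^{(t)}=M^{(T)}z$ for a vector $z$ with $z_u=\bar\alpha_u$ at each $u\in\bar{\mathcal U}\setminus\mathcal U^{(t)}$.

After multiplication by $\gamma$, each term of the last sum is the left side of (7) at $\eta=\gamma\bar\alpha_u$. There are at most $\bar l$ terms, so $\gamma\epsilon_t\le\bar l(\epsilon_t-\epsilon_{t+1})$, that is, $\epsilon_{t+1}\le(1-\zeta)\epsilon_t$. Therefore

$$F(w^{(T)})-F(\bar w)\le\epsilon_T\le(1-\zeta)^T\epsilon_0\le e^{-\zeta T}\epsilon_0,$$

where $\epsilon_0=F(w^{(0)})-F(\bar w)$. □

### A.3 Proof of Theorem 2

*Proof.* We use the standard fact that a convex $L$-smooth function on $\mathbb R^p$ satisfies $D_f(w',w)\ge\|\nabla f(w')-\nabla f(w)\|^2/(2L)$ [Nesterov, 2004, Theorem 2.1.5]. Write $g_t=\nabla f(w^{(t)})$. Convexity, (4) and Lemma 1(b) give

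$$\epsilon_t\le\sum_{u\in\bar{\mathcal U}}\bar\alpha_uq_t(u)\le q_t(u^{(t+1)}). \tag{9}$$

Suppose that $j<t$ and $S_j=S_t$. For $u$ supported in $S_t$, completing the square gives $q_t(u)=q_t(u^{(t+1)})-\lambda\|u-u^{(t+1)}\|^2$. Take $u=u^{(j+1)}\in\mathcal U^{(t)}$, whose gain is nonpositive. Then (9) yields

$$\epsilon_t\le\lambda\|u^{(j+1)}-u^{(t+1)}\|^2\le\frac{\|g_j-g_t\|^2}{4\lambda}.$$

The point $(w^{(j)},\theta^{(j)})$ is feasible in (S2) at time $t$, so $\langle g_t,w^{(j)}-w^{(t)}\rangle+\lambda(\theta^{(j)}-\theta^{(t)})\ge0$. Hence

$$\epsilon_j-\epsilon_t\ge D_f(w^{(j)},w^{(t)})\ge\frac{\|g_j-g_t\|^2}{2L}\ge\frac{2\lambda}L\epsilon_t.$$

Some set occurs at least $\lfloor T/N\rfloor+1$ times among $S_0,\dots,S_T$. The gap never increases, and it shrinks by a factor of at least $1+2\lambda/L$ between consecutive occurrences. Lemma 1(a) completes the proof. □
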